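\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\db}{\bar{\delta}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf The Largest Security Index of a Structured System with
Dedicated Actuators: Exact Formula, Computation, and Limits}
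\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best upper bound on the security index of an
actuator that can be obtained from the structure of a networked control
system. The index is the smallest number of sensors and actuators needed for
a perfectly undetectable attack that uses this actuator. We work in the model
of Milo\v{s}evi\'c, Teixeira, Johansson, and Sandberg: each actuator drives
its own state with a nonzero gain, and the other parameters vary
independently and may vanish. Their robust security index is an upper bound,
but it is not tight. We show that the maximum of the security index over all
realizations is given exactly by one minimum cut, although the index of a
single realization is NP--hard to compute. The maximum can be two when the
robust index is of the order of the number of states. More generally, for
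every $q$, we find the exact worst-case number of components needed by an
attacker who must succeed in $q$ realizations. The robust index is the limit
of these numbers, and all of them are computable in polynomial time. If no
other actuator can influence the region that the given one reaches before
meeting an attackable node, the new bound is attained in almost every
realization. We then show that computing the maximum becomes hard for the
existential theory of the reals if parameters may not vanish, or if an
actuator may drive four states. Finally, we apply the formula to sensor
placement and illustrate it on examples.
\end{abstract}

\section{Introduction}

An attacker who controls an actuator can hide its effect by also manipulating
other actuators and sensors. The security index $\delta(u_i)$ of actuator
$u_i$ counts the components, $u_i$ included, that must be compromised for the
attack to leave the measurements unchanged~\cite{mtjs}. A small index tells
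the operator where protection is needed. However, $\delta$ is NP--hard to
compute, and it changes with the numerical parameters of the plant. In a large
network, the operator may only be sure of which interconnections are possible.

For this reason, Milo\v{s}evi\'c, Teixeira, Johansson, and Sandberg introduced
the robust security index $\delta_r$, which depends only on the graph of the
system. They proved that $\delta(u_i)\le\delta_r(u_i)$ in every
realization~\cite[Theorem~2]{mtjs}, and that $\delta_r$ can be found from a
minimum cut.\footnote{Statement numbers for~\cite{mtjs} refer to the arXiv
preprint.} They also pointed out that the bound is not tight. This leaves a
basic question: how large can $\delta(u_i)$ be for a given graph? We answer it
exactly in their model, where the actuators drive distinct single states with
nonzero gains and all other parameters are free.

\textit{Literature Review. }Security indices originate in static state
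estimation for power networks~\cite{stj}, where they are NP--hard in general
and reduce to minimum cuts in important cases~\cite{hjjss}. An index for
dynamical systems was proposed in~\cite{st}. Perfectly undetectable attacks
were related to vertex separators in~\cite{wlss}, and this relation underlies
the bound of~\cite{mtjs}. Minimum cuts have also been used to select inputs
and outputs for disturbance decoupling~\cite{lvfa}.

The closest later work is by Gracy, Milo\v{s}evi\'c, and
Sandberg~\cite{gms20,gms21}. They showed that $\delta(u_i)$ takes one value
$\delta_s(u_i)$ in almost all realizations, and characterized it by linkings.
In~\cite{gms21}, they also gave lower and upper bounds valid for all nonzero
edge weights. These quantities are evaluated by brute force search, and
efficient computation of $\delta_s$ is left as future work in~\cite{gms20}.
More recently, $\delta$ was recovered from input/output data, again by a
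search over sets of components~\cite{sjs}. To our knowledge, $\delta_r$ has
remained the best efficiently computable bound that is valid in all
realizations, and the maximum of $\delta$ has not been determined.

Our proofs use several known tools. A separator limits the rank of a transfer
matrix, and the generic rank is the size of a largest
linking~\cite{woude,dcw,hgb}. Our splitting of a flow into linkings is an
instance of integer decomposition~\cite{bt}, which we derive from K\H{o}nig's
edge coloring theorem. The hardness proof encodes arithmetic by collinear
points, an idea of von Staudt that is also behind Mn\"ev's universality
theorem~\cite{mnev}. The placement result uses submodularity of flows with
several sinks~\cite{megiddo}.

\textit{Contributions. }Firstly, we strengthen the separator bound
of~\cite{mtjs}. There, every node of the separator must be directly
attackable. We show that the separator only has to avoid one explicit set, the
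private region of $u_i$ (Theorem~\ref{thm:upper}). This can lower the bound
from $n_x-1$ to $2$ in a system with $n_x$ states.

Secondly, we prove that the new bound is optimal for every graph in this
model. This is the case $q=1$ of our main result (Theorem~\ref{thm:main}),
which gives the exact worst-case resources of an attacker who must succeed in
$q$ realizations. The answer is a minimum cut in which attackable nodes cost
$1$, the private region cannot be cut, and all other nodes cost $q$. Theorem~2
and Proposition~4 of~\cite{mtjs} correspond to the limit of large $q$. The
values for all $q$ are found in one run of an augmenting path algorithm
(Proposition~\ref{prop:comp}). If no other actuator can influence the private
region, the same cut gives $\delta_s$ (Proposition~\ref{prop:generic}).

Thirdly, we show that the model cannot be changed freely. If edge weights must
be nonzero, or if an actuator may drive four states, then it is hard for the
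existential theory of the reals to decide whether the maximum of $\delta$ is
at most two or infinite (Theorem~\ref{thm:hard}).

Finally, we obtain a logarithmic approximation for raising the indices with
the fewest unprotected sensors (Proposition~\ref{prop:place}).

\textit{Organization. }Section~\ref{sec:model} states the problem, and
Section~\ref{sec:main} solves it. Section~\ref{sec:prop} studies the resulting
indices and the role of the assumptions. Section~\ref{sec:place} treats sensor
placement, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl}
concludes. All proofs are in the Appendix.

\section{Security Indices $\delta$, $\delta_r$, and $\db_q$}\label{sec:model}

In this section, we recall the setting of~\cite{mtjs} and define the quantity
that we want to compute.

\subsection{Model Setup}

By linearity, the effect of an attack on the plant is described by
\begin{equation}\label{eq:sys}
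\begin{aligned}
x(k+1)&=Ax(k)+Ba_u(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+a_y(k),
\end{aligned}
\end{equation}
where $k\in\mathbb{Z}_{\ge0}$, $x(k)\in\mathbb{R}^{n_x}$, and
$a_u(k)\in\mathbb{R}^{n_u}$. Some sensors may be protected, in which case the
corresponding entries of $a_y$ are zero. The actuators and the unprotected
sensors are called \emph{components}, and $a^{(c)}$ is the signal injected in
component $c$. An attack is \emph{perfectly undetectable} if $y(k)=0$ for all
$k$. The security index $\delta(u_i)$ is the least number of components with a
nonzero signal in a perfectly undetectable attack with $a^{(u_i)}\ne0$.
Throughout, a minimum over the empty set is $+\infty$.

\subsection{Structural Model}

A structural model consists of binary matrices $[A],[B],[C]$. A
\emph{realization} is a real triple $(A,B,C)$ that is zero wherever these
matrices are zero, and that obeys the following assumption. The other entries
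are called \emph{allowed}.

\begin{assumption}\label{as:model}
(1)~Each actuator drives exactly one state, and different actuators drive
different states. (2)~The allowed entries of $B$ are nonzero. (3)~The allowed
entries of $A$ and $C$ are arbitrary real numbers, zero included.
\end{assumption}

This is the model of~\cite{mtjs}, except that a sensor may measure several
states. Assumption~\ref{as:model} is in force everywhere except in
Theorem~\ref{thm:hard}. The instances used to prove NP--hardness of $\delta$
in~\cite[Theorem~1]{mtjs} have $B=I$, so they satisfy it.

The graph $\cG=(\cV,\mathcal{E})$ has the nodes $\cV=\cX\cup\cY$, where $\cX$
are the states and $\cY$ the sensors. It has the edge $(x_j,x_l)$ if
$[A](l,j)=1$, and the edge $(x_j,y_l)$ if $[C](l,j)=1$. We also index matrices
by nodes. Paths are directed and simple, and may consist of one node. A
\emph{linking} is a set of pairwise node-disjoint paths.

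Fix an actuator $u_i$, and let $s$ be the state that it drives. A node is
\emph{attackable} if it is an unprotected sensor or a state driven by an
actuator other than $u_i$. We denote the set of these nodes by $\cV_a$, and
identify them with the components other than $u_i$. A \emph{separator} is a
set $\cW\subseteq\cV$ that meets every path from $s$ to $\cY$, possibly at an
endpoint. In this notation, the robust index of~\cite{mtjs} is
\begin{equation}\label{eq:dr}
\delta_r(u_i)=1+\min\{|\cW|:\cW\subseteq\cV_a\text{ is a separator}\}.
\end{equation}

\subsection{Index $\db_q$: Problem Formulation}

We call $\cS\subseteq\cV_a$ \emph{sufficient} in a realization if there is a
perfectly undetectable attack with $a^{(u_i)}\ne0$ that uses no components
besides $u_i$ and $\cS$. Suppose that the plant has a family $\Omega$ of
operating modes, each of which is a realization. The attacker compromises
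components in advance, and later designs the signals for the mode that is
present. As in~\cite{mtjs}, the mode does not change during the attack. The
required resources are
\[
\delta(u_i;\Omega)=1+\min\{|\cS|:\cS\text{ is sufficient throughout }\Omega\}.
\]

\begin{problem}\label{prob}
\textit{Calculating $\db_q$.} For an integer $q\ge1$, find
\[
\db_q(u_i)=\max\{\delta(u_i;\Omega):1\le|\Omega|\le q\}.
\]
\end{problem}

In particular, $\db_1(u_i)$ is the maximum of $\delta(u_i)$ over all
realizations. It is therefore the smallest upper bound on $\delta(u_i)$ that
depends only on the structural model.

\section{Tight Upper Bound on $\delta$}\label{sec:main}

We first enlarge the class of separators that bound $\delta$, and then show
that the enlarged class solves Problem~\ref{prob}. The proofs are in
Appendix~\ref{app:main}.

\subsection{Admissible Separators}

\begin{definition}
The \emph{private region} $\cZ$ of $u_i$ is the set of nodes that can be
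reached from $s$ by a path with no node in $\cV_a$. The \emph{frontier} $\cF$
is the set of nodes outside $\cZ$ that have an in-neighbor in $\cZ$. A
separator is \emph{admissible} if it is disjoint from $\cZ$.
\end{definition}

The states in $\cZ$ form the set $\cX_{u_i}$, which is used in~\cite{mtjs} to
select sensor locations. By definition, $s\in\cZ$, $\cZ\cap\cV_a=\emptyset$,
and $\cF\subseteq\cV_a$. Thus, every separator in~\eqref{eq:dr} is admissible.
If $\cZ$ contains a sensor, which must then be protected, there is no
admissible separator and $\delta_r(u_i)=+\infty$. Otherwise, $\cF$ is an
admissible separator and $\delta_r(u_i)$ is finite.

\subsection{Upper Bound}

An admissible separator may contain protected sensors and states without an
actuator. Nevertheless, each such node costs the attacker at most one
component.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:model} hold, and let $\cW$ be an admissible separator.
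For every realization, there is a set $\cF'\subseteq\cF$ with
$|\cF'|\le|\cW\setminus\cV_a|$ such that
\[
\cS=(\cW\cap\cV_a)\cup\cF'
\]
is sufficient. Hence, $\delta(u_i)\le1+|\cW|$ in every realization. Moreover,
$a^{(u_i)}$ can be arbitrary, with the signals in $\cS$ obtained from it by
causal linear time-invariant filters.
\end{theorem}

The case $\cW\subseteq\cV_a$ is~\cite[Theorem~2]{mtjs}. The idea behind the
general case is as follows. The attacker could stop the effect of $u_i$ at the
frontier, but the frontier may be large. Whatever the frontier does to the
sensors passes through $\cW$. The part that passes through $\cW\cap\cV_a$ can
be canceled there. The rest has dimension at most $|\cW\setminus\cV_a|$, so
that many frontier nodes can reproduce it. Which frontier nodes are needed
depends on the realization.

\begin{remark}
The filters need not be stable. They are rational, however, so choosing
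$a^{(u_i)}$ as the coefficient sequence of their common denominator gives an
attack in which all injected signals have finite duration.
\end{remark}

\subsection{Exact Value of $\db_q$}

We can now state the main result. Let
\begin{equation}\label{eq:kappa}
\kappa_q=\min_{\cW}\ \big(|\cW\cap\cV_a|+q\,|\cW\setminus\cV_a|\big),
\end{equation}
where $\cW$ ranges over the admissible separators.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:model} hold. For every actuator $u_i$ and every integer
$q\ge1$,
\[
\db_q(u_i)=1+\kappa_q .
\]
In particular, the maximum of $\delta(u_i)$ over all realizations is one plus
the size of a smallest admissible separator.

Furthermore, fix any nominal realization in which all allowed off-diagonal
entries of $A$ and all allowed entries of $C$ are nonzero. Then $\db_q(u_i)$
is attained by realizations obtained from it by setting some of these entries
to zero. If each sensor measures one state, $C$ can be left unchanged.
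\end{theorem}

The weights in~\eqref{eq:kappa} have a simple meaning. An attackable node of
$\cW$ is compromised once and serves in all modes. Any other node is handled
from the frontier, and each mode may call for a different frontier node. The
theorem says that, in the worst case, no other strategy does better. Its
second part shows that the worst case needs no tuning of the parameters, since
failures of directed links produce it.

\section{Properties of $\db_q$}\label{sec:prop}

We next compare $\db_q$ with the known indices, explain how to compute it, and
examine Assumption~\ref{as:model}. The proofs are in Appendix~\ref{app:prop}.

\subsection{Relation to $\delta$ and $\delta_r$}

If $\delta_r(u_i)=+\infty$, then Theorem~\ref{thm:main} gives
$\db_q(u_i)=+\infty$ for all $q$, in agreement with~\cite[Corollary~1]{mtjs}.
In the finite case, we obtain the whole range of $\delta$.

\begin{corollary}\label{cor:range}
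Let $\delta_r(u_i)<+\infty$. Then:
\begin{itemize}
\item[(1)] The values taken by $\delta(u_i)$ over all realizations are exactly
$1,2,\ldots,\db_1(u_i)$.
\item[(2)] The sequence $\db_q(u_i)$ is nondecreasing and concave in $q$, and
it equals $\delta_r(u_i)$ for all $q\ge\delta_r(u_i)-\db_1(u_i)+1$.
\end{itemize}
\end{corollary}

Thus, $\delta_r(u_i)$ is the index of some realization if and only if some
smallest admissible separator consists of attackable nodes. Otherwise,
$\delta_r$ overstates the security of $u_i$ in every realization.

\subsection{Efficient Computation}

Problem~\ref{prob} maximizes an NP--hard function over a continuum of
parameters. Yet, solving it for all $q$ takes the same order of time as the
standard augmenting path bound for $\delta_r$ alone.

\begin{proposition}\label{prop:comp}
Finiteness of $\delta_r(u_i)$ can be decided in time $O(|\cV|+|\mathcal{E}|)$.
If it is finite, the entire sequence $\db_1(u_i),\db_2(u_i),\ldots$ can be
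found in time $O(\delta_r(u_i)(|\cV|+|\mathcal{E}|))$.
\end{proposition}

\subsection{Relation to the Generic Index}

The realizations in Theorem~\ref{thm:main} are sparse, and in general we only
have $\delta_s\le\db_1$. A gap can arise because another actuator may cancel
the attack inside the private region. When this is excluded, the bound is
attained almost everywhere.

\begin{proposition}\label{prop:generic}
If $\cG$ has no path from $\cV_a$ to $\cZ$, then $\delta(u_i)=\db_1(u_i)$ for
almost all realizations. Hence, for such actuators, $\delta_s(u_i)$ is
computable in polynomial time.
\end{proposition}

\subsection{Role of Assumption~\ref{as:model}}

Two changes of the model are natural.
\begin{itemize}
\item \textit{Model~N (nonzero weights).} Parts (1) and (2) of
Assumption~\ref{as:model} hold, but the allowed entries of $A$ and $C$ must be
nonzero.
\item \textit{Model~M (multi-state actuators).} Parts (2) and (3) hold, but an
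actuator may drive up to four states. One of them is driven by no other
actuator, so $B$ always has full column rank.
\end{itemize}
Bounds over all nonzero weights are the subject of~\cite{gms21}.
Theorem~\ref{thm:upper} remains valid in Model~N, which only removes
realizations. The next result shows that an efficiently computable tight bound
should not be expected in either model. Recall that deciding whether a system
of quadratic equations with integer coefficients has a real solution is
complete for the existential theory of the reals, $\exists\mathbb{R}$, and
that $\mathrm{NP}\subseteq\exists\mathbb{R}$~\cite{ss}.

\begin{theorem}\label{thm:hard}
In each of Models N and M, it is $\exists\mathbb{R}$--hard to distinguish the
following cases:
\begin{itemize}
\item[(1)] $\delta(u_i)=+\infty$ in some realization;
\item[(2)] $\delta(u_i)\le2$ in every realization.
\end{itemize}
This holds for acyclic graphs with a single sensor, which is protected and
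measures one state. For any fixed $m\ge2$, it also holds with $m$ unprotected
sensors instead, and with $m+1$ in place of $+\infty$.
\end{theorem}

\section{Sensor Placement for Increasing $\db_q$}\label{sec:place}

Let $\cY_s$ be a set of candidate unprotected sensors, and fix $q$. For each
actuator with finite $\delta_r(u_i)$, let $f_i(\cY_p)$ be the increase of
$\db_q(u_i)$ when $\cY_p\subseteq\cY_s$ is installed, and let
$k_i\in\mathbb{Z}_{\ge0}$ be the desired increase. We consider
\begin{equation}\label{eq:place}
\underset{\cY_p\subseteq\cY_s}{\text{minimize}}\ |\cY_p|\quad
\text{subject to}\quad f_i(\cY_p)\ge k_i\ \text{for all }i.
\end{equation}
The following is proved in Appendix~\ref{app:place}.

\begin{proposition}\label{prop:place}
Each $f_i$ is nondecreasing and submodular. If~\eqref{eq:place} is feasible, a
feasible placement with at most $1+\ln n_u$ times the optimal number of
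sensors can be found in polynomial time.
\end{proposition}

Taking $q=|\cV|+|\cY_s|$ gives the same result for $\delta_r$. The guarantee
in~\cite[Proposition~7]{mtjs} refers to a surrogate of~\eqref{eq:place}, which
credits a sensor to $u_i$ only if it measures the private region of $u_i$. The
two optima can differ by a factor $n_u$. For instance, let every state be
actuated, let all other states have a single outgoing edge that enters $x_1$,
and let $x_1$ have none. Start without sensors, allow one candidate per state,
and set all $k_i=1$. The surrogate needs $n_u$ sensors, whereas one sensor on
$x_1$ solves~\eqref{eq:place}.

As with $\delta_r$, increasing $\db_q$ need not increase $\delta$ in a given
realization.

\section{Illustrative Examples}\label{sec:ex}

We give one network in which the new bound is much smaller than $\delta_r$,
and one in which it certifies that $\delta_r$ cannot be improved.

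\subsection{A Network with a Bottleneck}

\subsubsection{Model}
Consider the states $x_0,\ldots,x_{m+1}$, where $u_j$ drives $x_j$ for
$0\le j\le m$. The edges between states are $(x_0,x_j)$ and $(x_j,x_{m+1})$
for $1\le j\le m$, and $m$ unprotected sensors measure $x_{m+1}$. For $u_0$,
we have $\cZ=\{x_0\}$ and $\cF=\{x_1,\ldots,x_m\}$.

\subsubsection{Comparison of the Indices}
The minimal admissible separators are $\cF$, $\{x_{m+1}\}$, and $\cY$.
Therefore,
\[
\db_q(u_0)=1+\min\{q,m\},\qquad \delta_r(u_0)=m+1=n_x-1 .
\]
The robust index makes $u_0$ look well protected, although two components
suffice in every realization. The example also shows that the threshold on $q$
in Corollary~\ref{cor:range} is sharp.

\subsubsection{The Attack}
Take unit actuator gains, and let $\alpha_j$ and $\beta_j$ be the weights of
$(x_0,x_j)$ and $(x_j,x_{m+1})$. If all $\beta_j$ vanish, then $u_0$ is
invisible. Otherwise, choose $l$ with $\beta_l\ne0$, and set $a^{(u_l)}(0)=0$
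and
\[
a^{(u_l)}(k+1)=-\frac{1}{\beta_l}\sum_{j=1}^m\alpha_j\beta_j\,a^{(u_0)}(k).
\]
This keeps $x_{m+1}$ at zero.

\subsection{The IEEE 14 Bus System}

In the model of~\cite[Section~VII]{mtjs}, the loads at buses 2, 5, 9, and 14
are actuators, and the angles at the odd buses are measured. The value
$\delta_r(G_3)=6$ is reported there for the generator at bus~3. Its private
region consists of its own states and the angles at buses 3, 4, 7, and 8.
Outside this region, there are five disjoint paths from the frontier to the
sensors: the sensors at buses 3 and 7 themselves, the paths from buses 5 and 9
to their sensors, and the path from bus~2 through bus~1 to its sensor. Every
admissible separator meets all five, so $\db_1(G_3)=6$. A smaller bound for
this generator must therefore use information beyond the structural model.

\section{Conclusion and Future Work}\label{sec:concl}

For structured systems with dedicated actuators and independent parameters
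that may vanish, we determined the largest possible security index, and its
extension to $q$ operating modes. Both are minimum cuts, and the robust index
is their limit. We also showed that finding the largest index is
$\exists\mathbb{R}$--hard with nonzero weights or multi-state actuators.

Our upper bound applies to any subset of the realizations, but its tightness
relies on removing directed links one at a time. It remains open to find the
maximum when parameters are tied together, as in a symmetric network where an
outage removes both directions of a line. Components with different attack
costs are also not covered here.

\appendix

\subsection{Proofs of Section~\ref{sec:main}}\label{app:main}

We represent a signal $a$ by the formal power series $\sum_ka(k)\lambda^k$.
Let $\cO$ be the ring of real rational functions of $\lambda$ without a pole
at $\lambda=0$. Its elements are the causal rational filters. An
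$\cO$--combination is a linear combination with coefficients in $\cO$.

Fix a realization, and assign a vector $h_v\in\cO^{|\cY|}$ to each node $v$.
For a sensor, $h_v$ is the corresponding unit vector. For a state, $h_v$ is
the corresponding column of $H=C(I-\lambda A)^{-1}$. We write $H_{\cS}$ for
the matrix with the columns $h_v$, $v\in\cS$. Since $H=\lambda HA+C$, every
state $v$ satisfies
\begin{equation}\label{eq:rec}
h_v=\lambda\sum_{w\in\cX}A(w,v)h_w+\sum_{w\in\cY}C(w,v)h_w .
\end{equation}
By~\eqref{eq:sys}, an attack on $u_i$ and $\cS\subseteq\cV_a$ produces
\begin{equation}\label{eq:out}
y=h_s\alpha_s+\sum_{v\in\cS}h_v\alpha_v ,
\end{equation}
where $\alpha_v=a^{(v)}$ for a sensor, and $\alpha_v=\lambda B(v,u)a^{(u)}$
for a state $v$ driven by actuator $u$.

We need three lemmas. The first is the familiar factorization through a
separator (compare~\cite{woude,hgb}), with causality recorded. The second is a
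form of Nakayama's lemma for the local ring $\cO$.

\begin{lemma}\label{lem:factor}
If $\cW$ meets every path from a node $v$ to $\cY$, then $h_v$ is an
$\cO$--combination of the $h_w$, $w\in\cW$.
\end{lemma}

\textit{Proof:} We may assume $v\notin\cW$. Let $\cR$ be the set of nodes
reached from $v$ by paths that avoid $\cW$. It contains no sensor, and all its
out-neighbors lie in $\cR\cup\cW$. Writing~\eqref{eq:rec} for the nodes of
$\cR$ gives
\[
H_{\cR}\,(I-\lambda A(\cR,\cR))=H_{\cW}M
\]
for a polynomial matrix $M$. The determinant of $I-\lambda A(\cR,\cR)$ equals
one at $\lambda=0$, so the inverse of this matrix has entries in $\cO$. Since
$v\in\cR$, the claim follows. \done

\begin{lemma}\label{lem:local}
Every finite family of vectors in $\cO^d$ has a subfamily of at most $d$
vectors of which all members are $\cO$--combinations.
\end{lemma}

\textit{Proof:} If there are more than $d$ vectors, they satisfy a nontrivial
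linear relation with polynomial coefficients. Divide it by a nonzero
coefficient with the lowest order of vanishing at $\lambda=0$. All
coefficients then lie in $\cO$, and one of them equals one. The corresponding
vector is an $\cO$--combination of the others. Remove it and repeat. \done

\begin{lemma}\label{lem:split}
Consider $\kappa$ paths from $\cF$ to $\cY$ in a directed graph, with
repetitions allowed. Suppose each node $v$ lies on $n(v)\le q$ of them. Then
the graph has $q$ linkings from $\cF$ to $\cY$, possibly empty, with $\kappa$
paths in total, such that each $v$ lies in at most $n(v)$ of the linkings.
\end{lemma}

\textit{Proof:} We build a bipartite multigraph. One side has a node $v^{out}$
for each $v$ and a start node for each path. The other side has a node
$v^{in}$ for each $v$ and an end node for each path. For each path
$v_1,\ldots,v_l$, join its start node to $v_1^{in}$, join $v_p^{out}$ to
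$v_{p+1}^{in}$ for $1\le p<l$, and join $v_l^{out}$ to its end node. Finally,
add $q-n(v)$ \emph{padding} edges between $v^{out}$ and $v^{in}$.

All nodes $v^{in}$ and $v^{out}$ have degree $q$, and the others have degree
one. By K\H{o}nig's theorem, the edges of a bipartite multigraph with maximum
degree at most $q$ can be colored with $q$ colors so that edges sharing a node
get different colors~\cite{schrijver}. Each color then occurs exactly once at
every $v^{in}$ and every $v^{out}$.

Call $v$ \emph{active} in color $j$ if none of its padding edges has this
color. Thus, $v$ is active in exactly $n(v)$ colors. Among the non-padding
edges of color $j$, an active node has exactly one entering edge (at $v^{in}$)
and one leaving edge (at $v^{out}$), while an inactive node has none. From
each start node whose edge has color $j$, follow the leaving edges of that
color. Since entering edges are unique, these walks neither repeat a node nor
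meet each other. Each of them therefore stops at an end node, and together
they form a linking $\cL_j$ from $\cF$ to $\cY$ on active nodes. Every start
node gives one path, so there are $\kappa$ paths in total. \done

\pf{Theorem~\ref{thm:upper}} Let $\cW_a=\cW\cap\cV_a$ and
$\cW_n=\cW\setminus\cV_a$. Since an admissible separator exists, $\cZ$
contains no sensor, and $\cF$ is a separator. By Lemma~\ref{lem:factor}, $h_s$
is an $\cO$--combination of the $h_v$, $v\in\cF$.

Take a path from $v\in\cF$ to $\cY$. Preceding it by a path inside $\cZ$ gives
a walk from $s$ to $\cY$, which must meet $\cW$. As $\cW\cap\cZ=\emptyset$,
the original path meets $\cW$. Lemma~\ref{lem:factor} now gives
\[
h_v=H_{\cW_a}p_v+H_{\cW_n}g_v,\qquad v\in\cF,
\]
for some vectors $p_v$ and $g_v$ over $\cO$. Apply Lemma~\ref{lem:local} to
the vectors $g_v\in\cO^{|\cW_n|}$. We obtain $\cF'\subseteq\cF$ with
$|\cF'|\le|\cW_n|$, and $c_{vw}\in\cO$ such that
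$g_v=\sum_{w\in\cF'}c_{vw}g_w$ for all $v\in\cF$. Consequently,
\[
h_v=\sum_{w\in\cF'}c_{vw}h_w+H_{\cW_a}\Big(p_v-\sum_{w\in\cF'}c_{vw}p_w\Big).
\]
It follows that $h_s=\sum_{v\in\cS}c_vh_v$, with $\cS=\cW_a\cup\cF'$ and
$c_v\in\cO$.

Given any $a^{(u_i)}$, inject $-\lambda c_vB(s,u_i)a^{(u_i)}$ in each sensor
$v\in\cS$. For each state $v\in\cS$, inject $-c_vB(s,u_i)a^{(u_i)}/B(v,u)$ in
the actuator $u$ that drives it. These filters are well defined by
Assumption~\ref{as:model}.(2), and they are causal. They give
$\alpha_v=-c_v\alpha_s$, so $y=0$ by~\eqref{eq:out}. \done

\pf{Theorem~\ref{thm:main}} We prove the two inequalities separately.

($\le$) We may assume $\kappa_q<+\infty$. Let $\cW$ attain~\eqref{eq:kappa},
and let $|\Omega|\le q$. Theorem~\ref{thm:upper} gives a set $\cF'$ for each
realization in $\Omega$. The union of these sets with $\cW\cap\cV_a$ has at
most $\kappa_q$ elements, and it is sufficient throughout $\Omega$.

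($\ge$) Fix a nominal realization as in the statement. By a \emph{tree} we
mean a subgraph of $\cG$ in which every node is reachable from $s$, no edge
enters $s$, and exactly one edge enters each other node. The realization of a
tree is obtained from the nominal one by setting to zero the off-diagonal
entries of $A$ and the entries of $C$ that are not edges of the tree. If each
sensor measures one state, we may also keep the nominal $C$, since this does
not affect the rows of the sensors in the tree.

\textit{Claim.} If $\cS$ is sufficient in the realization of a tree, then
$\cS$ meets every path of the tree from $s$ to a sensor.

Suppose that $\cS$ misses such a path, with states $s=v_0,v_1,\ldots,v_l$ and
sensor $w$. By Assumption~\ref{as:model}.(1), the only attack signal entering
these nodes is $a^{(u_i)}$, at $v_0$. The update of $v_0$ involves no other
state. For $p\ge1$, the update of $v_p$ involves only $v_p$ and $v_{p-1}$, the
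latter with a nonzero weight. Let $k_0$ be the first time with
$a^{(u_i)}(k_0)\ne0$. By induction on $p$, the state $v_p$ is first nonzero at
time $k_0+p+1$. Sensor $w$ reads a nonzero multiple of $v_l$, so $y\ne0$. This
proves the claim.

Case 1: $\cZ$ contains a sensor. A path from $s$ to this sensor inside $\cZ$
is a tree with no attackable node. By the claim, $\delta(u_i)=+\infty$ in its
realization.

Case 2: $\cZ$ contains no sensor. Let $\cG'$ be $\cG$ with the nodes of $\cZ$
deleted. Give capacity $1$ to its attackable nodes, and capacity $q$ to its
other nodes. The part of any path from $s$ to $\cY$ after its last node in
$\cZ$ is a path from $\cF$ to $\cY$ in $\cG'$. Hence, a set of nodes of $\cG'$
that meets all paths from $\cF$ to $\cY$ in $\cG'$ is an admissible separator.
The converse was shown in the proof of Theorem~\ref{thm:upper}. The least
capacity of such a set is therefore $\kappa_q$.

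By the integral max-flow min-cut theorem with node
capacities~\cite{schrijver}, $\cG'$ has $\kappa_q$ paths from $\cF$ to $\cY$,
with repetitions allowed, that use no node more often than its capacity.
Lemma~\ref{lem:split} turns them into linkings $\cL_1,\ldots,\cL_q$ in $\cG'$
with $\kappa_q$ paths in total. Each attackable node lies on at most one of
these $\kappa_q$ paths.

Choose a tree with node set $\cZ$, which exists by the definition of $\cZ$.
For each $j$, add to it the paths of $\cL_j$, together with one edge from
$\cZ$ to the first node of each path. The paths of $\cL_j$ are disjoint and
avoid $\cZ$, so the result is a tree. Let $\Omega$ consist of the realizations
of these $q$ trees, and let $\cS$ be sufficient throughout $\Omega$. Since
$\cS\cap\cZ=\emptyset$, the claim shows that $\cS$ meets each path of each
$\cL_j$. No node of $\cS$ lies on two of these paths, so $|\cS|\ge\kappa_q$.
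Thus, $\delta(u_i;\Omega)\ge1+\kappa_q$.

In both cases, the realizations have the form required in the second part of
the theorem. \done

\subsection{Proofs of Section~\ref{sec:prop}}\label{app:prop}

\pf{Corollary~\ref{cor:range}} (1) Take the tree constructed above for $q=1$,
and keep only $l$ of the paths of $\cL_1$, where $0\le l\le\kappa_1$. Consider
its realization, with the entries of $C$ outside the tree set to zero. The
claim gives $\delta(u_i)\ge1+l$. In the graph of the nonzero entries of this
realization, the first nodes of the $l$ paths form a separator contained in
$\cV_a$. Theorem~\ref{thm:upper}, applied to that graph, gives
$\delta(u_i)\le1+l$.

(2) By~\eqref{eq:kappa}, $\kappa_q$ is a minimum of nondecreasing affine
functions of $q$, so it is nondecreasing and concave. By~\eqref{eq:dr},
$\kappa_q\le\delta_r(u_i)-1$. Equality holds for $q\ge\delta_r(u_i)-1$,
because a separator not contained in $\cV_a$ costs at least $q$. The
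increments $\kappa_{q+1}-\kappa_q$ are nonincreasing integers, so they are at
least one until this limit is reached. This takes at most
$\delta_r(u_i)-\db_1(u_i)$ steps. \done

\pf{Proposition~\ref{prop:comp}} One graph search finds $\cZ$ and $\cF$, and
decides finiteness. In the finite case, replace each node $v$ of $\cG'$ by an
arc $(v^{in},v^{out})$ with the capacity of $v$. Add arcs of infinite capacity
from $v^{out}$ to $w^{in}$ for each edge $(v,w)$, from a source to $v^{in}$
for $v\in\cF$, and from $v^{out}$ to a sink for $v\in\cY$. By the proof of
Theorem~\ref{thm:main}, the maximum flow value is $\kappa_q$.

Start with $q=1$ and the zero flow. Augment while possible, record the value,
increase $q$ by one, and continue from the current flow, which remains
feasible. Stop when two consecutive recorded values agree. By concavity, the
sequence is constant from then on. There are at most $\delta_r(u_i)-1$
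augmentations. There is also one unsuccessful search for each $q$, and at most
$\delta_r(u_i)+1$ values of $q$ are visited by Corollary~\ref{cor:range}. Each
search takes time $O(|\cV|+|\mathcal{E}|)$. \done

\pf{Proposition~\ref{prop:generic}} For $\cS\subseteq\cV_a\cup\{s\}$, let
$\rho(\cS)$ be the size of a largest linking from $\cS$ to $\cY$. Up to
nonzero column factors, $H_{\cS}$ is the transfer matrix from the
corresponding attack signals to $y$. For almost all realizations, the rank of
the transfer matrix of a structured system is the size of a largest linking
from its inputs to its outputs~\cite{woude,dcw},~\cite[Lemma~1]{gms20}. Thus,
almost every realization satisfies $\operatorname{rank}H_{\cS}=\rho(\cS)$ for
all of the finitely many sets $\cS$. Fix such a realization.

We only need to prove $\delta(u_i)\ge\db_1(u_i)$, and may assume that
$\delta(u_i)$ is finite. Let $\cS$ be sufficient with $|\cS|=\delta(u_i)-1$.
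By~\eqref{eq:out}, $h_s$ lies in the column span of $H_{\cS}$ over the field
of formal Laurent series. Rank does not change under a field extension, so
$\rho(\cS\cup\{s\})=\rho(\cS)$. By Menger's theorem, some set $\cW$ of
$\rho(\cS)$ nodes meets all paths from $\cS\cup\{s\}$ to $\cY$.

Each of the $\rho(\cS)$ paths in a largest linking from $\cS$ contains a node
of $\cW$, and these nodes exhaust $\cW$. All nodes of $\cW$ are therefore
reachable from $\cV_a$, and by hypothesis none is in $\cZ$. So $\cW$ is an
admissible separator, and Theorem~\ref{thm:main} gives
$\db_1(u_i)\le1+\rho(\cS)\le1+|\cS|=\delta(u_i)$. \done

\pf{Theorem~\ref{thm:hard}} We reduce from real solvability of quadratic
systems in four steps. All constructions take polynomial time.

\textit{Step 1: Normal form.} Write each unknown as the difference of two new
unknowns and expand. In each equation, move the terms with negative
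coefficients to the other side, and add $1$ to both sides. Each side can now
be evaluated from the unknowns and $1$ by polynomially many additions and
multiplications, with the coefficients built from their binary expansions.
Introduce a variable for each intermediate value. We obtain variables
$\xi_0,\ldots,\xi_n$ with $\xi_0=1$, and constraints of the forms
\begin{equation}\label{eq:nf}
\xi_a+\xi_b=\xi_c,\qquad \xi_a\xi_b=\xi_c .
\end{equation}
Equality of two sides is expressed as $\xi_a\xi_0=\xi_c$. Any real solution
of~\eqref{eq:nf} gives a solution of the original system. Conversely, every
real number is a difference of positive numbers, so a solution of the original
system gives a positive solution of~\eqref{eq:nf}.

\textit{Step 2: Points and triples.} Introduce symbols, called points:
$E_0,E_1,E_2$; three points $P_a,Q_a,R_a$ for each variable; and a separate
point $T$ for each addition. Introduce the following triples:
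\begin{itemize}
\item[(a)] $\{P_a,E_0,E_1\}$, $\{Q_a,E_1,E_2\}$, and $\{R_a,E_0,E_2\}$ for
each $a$;
\item[(b)] $\{P_a,Q_0,R_a\}$ and $\{P_0,Q_a,R_a\}$ for each $a$;
\item[(c)] $\{P_a,Q_b,R_c\}$ for each constraint $\xi_a\xi_b=\xi_c$;
\item[(d)] $\{T,P_a,E_2\}$, $\{T,R_b,E_1\}$, and $\{T,Q_0,R_c\}$ for each
constraint $\xi_a+\xi_b=\xi_c$.
\end{itemize}
An assignment of vectors of a real vector space to the points is \emph{valid}
if $E_0,E_1,E_2$ are independent and each triple satisfies a linear relation
with three nonzero coefficients. We show that a valid assignment exists if and
only if the original system is solvable.

Given a positive solution of~\eqref{eq:nf}, take a basis $E_0,E_1,E_2$ of
$\mathbb{R}^3$ and set
\begin{equation}\label{eq:points}
\begin{aligned}
P_a&=E_0-\xi_aE_1, & Q_a&=E_1-\xi_aE_2,\\
R_a&=E_0-\xi_aE_2, & T&=E_0-\xi_aE_1-\xi_bE_2,
\end{aligned}
\end{equation}
where $T$ belongs to the constraint $\xi_a+\xi_b=\xi_c$. These formulas give
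the relations for (a). The identity $P_a+\xi_aQ_b=E_0-\xi_a\xi_bE_2$ gives
those for (b) and (c). For (d), we have
$T=P_a-\xi_bE_2=R_b-\xi_aE_1=R_c-\xi_aQ_0$.

Conversely, take a valid assignment. Rescaling its vectors by nonzero factors
preserves validity. By (a), we may assume $P_a=E_0-p_aE_1$, $Q_a=E_1-q_aE_2$,
and $R_a=E_0-r_aE_2$, with nonzero $p_a,q_a,r_a$. After multiplying $E_1$ and
all $Q_a$ by $p_0$, and $E_2$ by $p_0q_0$, we may also assume $p_0=q_0=1$. The
determinant of $P_a,Q_b,R_c$ in the basis $E_0,E_1,E_2$ is $p_aq_b-r_c$.
Hence, (b) gives $p_a=q_a=r_a$. Call this number $\xi_a$. Then $\xi_0=1$, and
(c) gives the multiplications. By the first two triples in (d), $T$ is a
nonzero multiple of $E_0-\xi_aE_1-\xi_bE_2$. By the third, this vector is a
combination of $R_c$ and $Q_0$. Its first two coordinates force the
combination to be $R_c-\xi_aQ_0$, and the last one gives $\xi_a+\xi_b=\xi_c$.

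\textit{Step 3: The structural model.} Create a chain of states
$d_4\to d_3\to d_2\to d_1\to d_0$. Actuator $u_i$ drives $d_4$, and all
sensors measure $d_0$. Each point $p$ is represented by a state $x_p$. For
$l=0,1,2$, set $x_{E_l}=d_{l+1}$. For any other point, $x_p$ is a new state,
with an edge to $d_l$ whenever $E_l$ appears in the formula for $p$
in~\eqref{eq:points}. For each triple $\tau$, add a state $x_\tau$ and an
actuator $u_\tau$ that drives it. In Model~N, add edges from $x_\tau$ to the
three states $x_p$, $p\in\tau$. In Model~M, let $u_\tau$ drive these three
states as well, and give $x_\tau$ no outgoing edge. Both graphs are acyclic
and satisfy the requirements of their models.

Let $\eta_v$ be the entry $(d_0,v)$ of $(I-\lambda A)^{-1}$. It is a
polynomial, with $\eta_{d_0}=1$ and $\eta_v=\lambda\sum_wA(w,v)\eta_w$ for
$v\ne d_0$. Thus, $\eta_{d_l}=\gamma_l\lambda^l$, where $\gamma_l$ is the
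product of the chain weights from $d_l$ to $d_0$, and
\begin{equation}\label{eq:eta}
\eta_{x_p}=\sum_{l=0}^2A(d_l,x_p)\gamma_l\lambda^{l+1}.
\end{equation}
The transfer function from $u_i$ to $d_0$ is
$g=B(d_4,u_i)\gamma_4\lambda^5$. The one from $u_\tau$ to $d_0$, denoted by
$g_\tau$, is a nonzero monomial times
\begin{equation}\label{eq:test}
\sum_{p\in\tau}\beta_{\tau p}\,\eta_{x_p}.
\end{equation}
Here $\beta_{\tau p}=A(x_p,x_\tau)$ in Model~N, and
$\beta_{\tau p}=B(x_p,u_\tau)$ in Model~M. In both models, these coefficients
are independent parameters that range over the nonzero reals.

\textit{Step 4: The two cases.} Suppose $\delta(u_i)>2$ in some realization.
Then $g\ne0$, since otherwise $u_i$ could be attacked alone. Also, every
$g_\tau$ is zero. Otherwise, the signals $a^{(u_i)}=g_\tau$ and
$a^{(u_\tau)}=-g$ would keep $d_0$ at zero with two components. As
$\gamma_4\ne0$, the polynomials $\eta_{x_{E_l}}=\gamma_{l+1}\lambda^{l+1}$ are
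independent over $\mathbb{R}$. By~\eqref{eq:test}, $p\mapsto\eta_{x_p}$ is a
valid assignment, so the quadratic system is solvable. Therefore, an
unsolvable system gives case (2).

Suppose now that the system is solvable, and take the
assignment~\eqref{eq:points}. On each edge $(x_p,d_l)$, put the coefficient of
$E_l$ in $p$. Let the $\beta_{\tau p}$ be the coefficients of the relations
from Step~2, and set all remaining allowed entries to one. All allowed entries
are then nonzero, and all $\gamma_l$ equal one. By~\eqref{eq:eta}
and~\eqref{eq:test}, every $g_\tau$ vanishes, while $g=\lambda^5$. Hence,
$a^{(u_i)}\ne0$ makes $d_0$ nonzero, whatever the other actuators do. With a
protected sensor, $\delta(u_i)=+\infty$. With $m$ unprotected sensors,
attacking all of them is necessary and sufficient, so $\delta(u_i)=m+1$. \done

\subsection{Proofs of Section~\ref{sec:place}}\label{app:place}

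\pf{Proposition~\ref{prop:place}} Unprotected sensors do not change $\cZ$.
Build the flow network of Proposition~\ref{prop:comp} with all candidates
present, but without the sink. For a node set $\cR$, let $c(\cR)$ be the total
capacity of the arcs leaving it. Say that $\cR$ is \emph{feasible} for $\cY_p$
if it contains the source and no $v^{out}$ with $v\in\cY\cup\cY_p$. Candidates
that are not installed are dead ends and carry no flow. Hence, the value
$\kappa(\cY_p)$ of~\eqref{eq:kappa} after installing $\cY_p$ is the minimum of
$c(\cR)$ over the feasible sets. In particular, it is nondecreasing.

Let $\cR_1$ and $\cR_2$ be optimal for $\cY_1$ and $\cY_2$. Then
$\cR_1\cap\cR_2$ is feasible for $\cY_1\cup\cY_2$, and $\cR_1\cup\cR_2$ is
feasible for $\cY_1\cap\cY_2$. Since cut capacity is submodular,
\[
\kappa(\cY_1\cup\cY_2)+\kappa(\cY_1\cap\cY_2)\le\kappa(\cY_1)+\kappa(\cY_2).
\]
By Theorem~\ref{thm:main}, $f_i=\kappa(\cdot)-\kappa(\emptyset)$, so $f_i$ is
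nondecreasing and submodular. Moreover, $f_i(\{v\})\le1$, because a new sensor
$v$ can be added to an admissible separator at cost one.

The function $\Gamma(\cY_p)=\sum_i\min\{f_i(\cY_p),k_i\}$ is thus integer
valued, nondecreasing, and submodular, with $\Gamma(\emptyset)=0$ and
$\Gamma(\{v\})\le n_u$. For such a function, the greedy algorithm finds a set
with $\Gamma(\cY_p)=\Gamma(\cY_s)$ whose size is within the factor
$\sum_{j=1}^{n_u}1/j\le1+\ln n_u$ of the smallest
one~\cite[Theorem~1]{wolsey}. When~\eqref{eq:place} is feasible, this equation
is equivalent to its constraints. Each value of $\Gamma$ is computable in
polynomial time by Proposition~\ref{prop:comp}. \done

\end{document}
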